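# A Total Variation Oracle Property for Structured Gene-Environment Interaction Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposures often act on a disease by amplifying or damping genetic effects. Wu, Zhang and Ma (2018) write each gene-environment (G-E) interaction as a main effect times a ratio, and smooth both along an adjacency or network structure. They show that some local minimizer of their criterion identifies the $s$ nonzero effects with squared error $O_p(s/n)$. This rate does not reflect the structure, and their conditions exclude interacting genes with weak main effects.

We obtain a stronger conclusion for an explicit randomized estimator. We assume restricted eigenvalue conditions, a known error variance $\sigma^2$, bounded ratios, and nonzero main effects above a constant multiple of $\sigma\sqrt{(q+\log(pn))/n}$, where $p$ and $q$ count the G and E factors. With Gaussian errors, the relevant genes are selected. Given a pilot estimate, the joint law of all estimated main effects and ratios is within $O(1/n)$ in total variation of a normal law centered at the truth. Its covariance is within any prescribed factor greater than one of the oracle information bound, and a converse shows that this is sharp.

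For every structure matrix, the ratios are then estimated at the minimax rate of an oracle that knows the values of all main effects, up to an additive $O_p(\sigma^2/n)$. Given a roughness bound, interactions are selected at thresholds within a factor $O(\sqrt{\log n})$ of that oracle's, which can be far below $n^{-1/2}$. The upper bounds extend to sub-Gaussian errors under a leverage condition.

## 1 Introduction

The effect of a genetic (G) factor on a complex disease can depend strongly on environmental (E) factors. Joint analysis of such interactions must handle many G factors while admitting an interaction only together with its main effect. One way to enforce this hierarchy, going back to Choi, Li and Zhu (2010), is to write the interaction of exposure $k$ and gene $j$ as $\eta_{kj}=\beta_j\gamma_{kj}$. The ratio $\gamma_{kj}$ measures how much the exposure amplifies the main effect $\beta_j$.

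Wu, Zhang and Ma (2018), henceforth WZM, combine this decomposition with the minimax concave penalty and a quadratic roughness penalty. Their main theorem states that an oracle estimator with squared error $O_p(s/n)$ is a local minimizer with probability tending to one. It leaves three questions open.

- The local minimizer is not tied to an algorithm, and its distribution is unknown.
- The rate is that of unstructured least squares, and all nonzero $\beta_j$ and $\gamma_{kj}$ must be of larger order than $\sqrt{(s+\log p\log n)/n}$.
- Their Condition (C3) bounds from below a Hessian whose diagonal entry for $\gamma_{kj}$ is proportional to $\beta_j^2$. With standardized columns, interacting genes must therefore have main effects bounded away from zero.

Much is known for linear parametrizations. Oracle estimators can be characterized and computed (Zhang and Zhang, 2012; Zhang, 2013; Fan, Xue and Zou, 2014; Loh and Wainwright, 2017). The order of the signal needed for selection is understood (Wang, Wainwright and Ramchandran, 2010; Gao and Aragam, 2025). She, Wang and Jiang (2018) give minimax rates under hierarchy, which are at least of order $s/n$. Smooth coefficients on graphs are treated by Hebiri and van de Geer (2011), Huang et al. (2011), Kirichenko and van Zanten (2018), and Tran, Wei and Donnat (2022).

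These results do not exploit smooth ratios. If the main effects vary irregularly, so do the interactions, however smooth $\gamma$ is. Estimated ratios can be smoothed, but each carries the error of its own denominator. This is an incidental parameter problem (Neyman and Scott, 1948), which Ye, Shao and Kang (2021) address for a single common ratio.

In this study, we remove this difficulty for all ratios at once. Under the design, signal and error conditions of Section 2.2, we turn the data into a normal observation of $(\alpha,\beta,\gamma)$, up to a vanishing total variation error and an arbitrarily small loss of precision. Any procedure for a normal mean can then be applied with its usual guarantee. This yields structured rates and selection thresholds that essentially match those available when the main effects are known. The number of exposures may grow. To our knowledge, no earlier result for this model gives these conclusions.

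Several ingredients are borrowed. Genes are selected by a group version of the multi-stage relaxation of Zhang (2013). Splitting by added noise is as in Rasines and Young (2023). Unbiased estimation through an imaginary normal shift is from Stefanski (1989). Comparing experiments by randomization is due to Le Cam (1986). The closest technical work is Lou, Bresler and Pananjady (2025), who transform Gaussian observations by building a signed kernel and correcting it to a probability kernel. We follow that strategy. Our additions are a saddle point proof of positivity that is uniform in $q$, and its application to the nonlinear remainder alone, which preserves the efficient covariance.

## 2 Methods

Consider the model of WZM with a fixed design,
$$Y_i=\sum_{k=1}^qZ_{ik}\alpha_k+\sum_{j=1}^pX_{ij}\beta_j\Big(1+\sum_{k=1}^qZ_{ik}\gamma_{kj}\Big)+\varepsilon_i,\qquad i=1,\dots,n .$$
Let $\gamma_{\cdot j}=(\gamma_{1j},\dots,\gamma_{qj})'$, $\eta_{\cdot j}=\beta_j\gamma_{\cdot j}$ and $\Theta_j=(\beta_j,\eta_{\cdot j}')'$. Let $\mathbb X_j$ contain the $q+1$ columns that multiply $\Theta_j$. Then $Y=\mathbb X\Theta+\varepsilon$, where $\mathbb X=(Z,\mathbb X_1,\dots,\mathbb X_p)$ and $\Theta$ stacks $\alpha,\Theta_1,\dots,\Theta_p$. True values carry a superscript $0$, and $\|\cdot\|$ is the Euclidean or operator norm.

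Let $\mathcal A=\{j:\beta_j^0\ne0\}$ have size $s_1\ge1$. Let $\mathbb X_{\mathcal A}$ consist of $Z$ and the blocks in $\mathcal A$, so that it has $d=q+(q+1)s_1$ columns. Once the gene set is fixed, $\Theta$ is restricted to these columns, and $\theta\in\mathbb R^d$ stacks $\alpha$ and $(\beta_j,\gamma_{\cdot j})_{j\in\mathcal A}$. With $H(\theta)$ the Jacobian of $\theta\mapsto\Theta$, put
$$\Omega=\sigma^2(\mathbb X_{\mathcal A}'\mathbb X_{\mathcal A})^{-1},\qquad V(\theta)=H(\theta)^{-1}\Omega\{H(\theta)^{-1}\}'.$$
For Gaussian errors, $V(\theta)$ is the inverse Fisher information when $\mathcal A$ is known. We write
$$v=\sigma^2/n,\qquad \tau=\sqrt{v\{q+\log(pn)\}},\qquad \rho=3\sqrt{q+\log n}.$$

**Accommodating the structure.** Let $J$ be any positive semidefinite $p\times p$ matrix, such as the spline or Laplacian matrix of WZM. Ratios outside $\mathcal A$ do not enter the model. We therefore measure the roughness of $\gamma_{k\cdot}=(\gamma_{kj})_{j\in\mathcal A}$ by its smoothest extension, that is, by the Schur complement $\bar J$ defined through
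$$f'\bar Jf=\min\{u'Ju:\ u_{\mathcal A}=f\}.$$
This is at most the roughness of the extension by zero.

**Isolating the nonlinearity.** Given a reference point $\check\theta$, define affine bijections $a=a(\Theta)$ and $t=t(\theta)$ that leave $\alpha$ unchanged and have gene blocks
$$a_{j0}=t_{j0}=\beta_j-\check\beta_j,\qquad a_{j+}=\eta_{\cdot j}-\beta_j\check\gamma_{\cdot j},\qquad t_{j+}=\check\beta_j(\gamma_{\cdot j}-\check\gamma_{\cdot j}).$$
If $L$ is the linear part of $a$, then $LH(\check\theta)$ is the linear part of $t$. Since $a_{j+}=\beta_j(\gamma_{\cdot j}-\check\gamma_{\cdot j})$,
$$t_{j+}=\{1+g_j(a_{j0})\}a_{j+},\qquad a_{j+}=\{1+\tilde g_j(t_{j0})\}t_{j+},\tag{1}$$
where $g_j(z)=-z/(\check\beta_j+z)$ and $\tilde g_j(z)=z/\check\beta_j$.

Least squares gives a normal observation of $a$. To get one of $t$, we need a normal observation of the remainder $g_j(a_{j0})a_{j+}$. For $y,x_+\in\mathbb R^q$ and complex $|\zeta|<1$, define the Mehler kernel
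$$\psi_\zeta(y\mid x_+)=\{2\pi(1-\zeta^2)\}^{-q/2}\exp\Big\{-\frac{\sum_k(y_k-\zeta x_{+k})^2}{2(1-\zeta^2)}\Big\}.$$
For a rational function $g$ with real coefficients and $x=(x_0,x_+)\in\mathbb R^{1+q}$, let
$$k_g(y\mid x)=\frac1{\sqrt{2\pi}}\int_{-\rho}^{\rho}\psi_{g(x_0+\mathrm iu)}(y\mid x_+)\,e^{-u^2/2}\,du .\tag{2}$$
This is real by symmetry in $u$. Let $\mathcal K_g(\cdot\mid x)$ be the probability density proportional to its positive part on the ball $\|y-g(x_0)x_+\|\le4\rho$.

### 2.1 Computation

Fix $\delta\in(0,1]$. To *split* a vector $u$ with covariance $\Sigma$, draw $e\sim N(0,\Sigma)$ and form the *fine copy* $u+\sqrt\delta e$ and the *coarse copy* $u-e/\sqrt\delta$. If $u$ is normal, the copies are independent, with covariances $(1+\delta)\Sigma$ and $(1+1/\delta)\Sigma$. To *pad* a vector is to add independent centered normal noise that raises its covariance to a stated matrix. Any undefined operation returns zero.

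**Step 1 (genes).** Start from $T_0=\emptyset$. For $l=1,\dots,\lceil\log n\rceil$, compute
$$\Theta^{(l)}\in\operatorname*{argmin}_\Theta\ \frac1{2n}\|Y-\mathbb X\Theta\|^2+\lambda_1\sum_{j\notin T_{l-1}}\|\Theta_j\|,\qquad T_l=\{j:\|\Theta^{(l)}_j\|>r\lambda_1\}.$$
Call the last set $\hat{\mathcal A}$, and use it for $\mathcal A$ in the remaining steps.

**Step 2 (pilot).** Pad the least squares estimate $\tilde\Theta$ from covariance $\Omega$ to $(1+\delta)\Omega$, and split it. The coarse copy, written in terms of ratios, is the pilot $\check\theta$. Apply $a$ to the fine copy, obtaining $u$. Its nominal covariance is $\Lambda=(1+\delta)^2L\Omega L'$.

**Step 3 (correction).** Let $\kappa_1^2=(1+1/\delta)\lambda_{\max}(\Lambda)$ and $\kappa_2^2=\delta\lambda_{\min}(\Lambda)$.

- **Step 3.1.** Split $u$. Pad the coarse copy to covariance $\kappa_1^2I$ and divide it by $\kappa_1$, obtaining $x$.
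- **Step 3.2.** Independently for each gene, draw $y_j$ from $\mathcal K_g(\cdot\mid x_j)$ with $g(z)=(\kappa_1/\kappa_2)g_j(\kappa_1z)$.
- **Step 3.3.** Add $\kappa_2y_j$ to block $j+$ of the fine copy. Pad from $(1+\delta)\Lambda+\kappa_2^2P_+$ to $(1+\delta)^2\Lambda$, where $P_+$ projects on these blocks.

Call the result $t^*$. Put $\theta^*=t^{-1}(t^*)$, $\hat V=(1+\delta)^4V(\check\theta)$, $\omega^2=(1+\delta)^2\lambda_{\max}(\Lambda)$ and $\check B=\operatorname{diag}(\check\beta_j)$.

**Step 4 (estimation).** Let $z_k=\check B\gamma^*_{k\cdot}$. Let $\Pi_D$ project on eigenvectors for the $D$ smallest eigenvalues of $\check B^{-1}\bar J\check B^{-1}$. Choose $\hat D\in\{0,\dots,s_1\}$ to minimize
$$\sum_k\|z_k-\Pi_Dz_k\|^2+8\omega^2qD,$$
and set $\hat\gamma_{k\cdot}=\check B^{-1}\Pi_{\hat D}z_k$. Apply the same rule to the single vector $\beta^*$, using $J_{\mathcal A,\mathcal A}$ and the penalty $8\omega^2D$. Move each coordinate to the nearest point between $\check\beta_j/2$ and $2\check\beta_j$, obtaining $\hat\beta$. Finally, set $\hat\alpha=\alpha^*$ and $\hat\eta_{kj}=\hat\beta_j\hat\gamma_{kj}$.

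**Step 5 (interactions).** Given a roughness bound $R\in(0,\infty]$, let $\lambda_2=\omega^2\log n/R^2$ and $\Gamma=(\check B^2+\lambda_2\bar J)^{-1}$. Select interaction $(k,j)$ if
$$|(\Gamma\check B^2\gamma^*_{k\cdot})_j|>3\omega\sqrt{\Gamma_{jj}\log n}.$$

No nonconvex program has to be solved. Step 1 is convex, and Step 4 compares $s_1+1$ nested fits. The one-dimensional integral (2) depends on $y$ only through $\|y\|$ and $y'x_+$. Each draw in Step 3.2 thus reduces to a draw in at most two dimensions and a uniform direction.

### 2.2 Statistical properties

All of $p$, $q$ and $s_1$ may grow with $n$. We use the following conditions.

**(C1)** The errors are i.i.d. with mean zero and known variance $\sigma^2$, and $Ee^{u\varepsilon_i}\le e^{K^2\sigma^2u^2/2}$ for all real $u$.

**(C2)** $\|\mathbb X_{\mathcal A}\|^2\le\bar cn$ and $\max_j\|\mathbb X_j\|^2\le\bar cn$. Moreover, $\|\mathbb X\Delta\|^2\ge\underline cn\|\Delta\|^2$ whenever $\sum_{j\notin\mathcal A}\|\Delta_j\|\le2\sqrt{s_1}\|\Delta\|$.

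**(C3)** $\max_{j\in\mathcal A}\|\gamma^0_{\cdot j}\|\le M$, where $M\ge1$.

**(C4)** $r\ge4/\underline c$ is fixed, $\lambda_1=C_1\tau$, and $\min_{j\in\mathcal A}|\beta_j^0|\ge C_2\tau$. Here $C_1$, and then $C_2$, are sufficiently large constants.

All constants depend only on $K,\underline c,\bar c,M,r$ and $\delta$. In particular, they do not depend on $J$ or $q$.

Condition (C2) is a restricted eigenvalue condition and implies $d\le n$. For fixed $q$ and i.i.d. sub-Gaussian rows of $\mathbb X$ with a well-conditioned second moment matrix, it holds with high probability once $n\ge Cs_1\log p$ (Rudelson and Zhou, 2013). For fixed $q$ and $p\ge2n$, the signal in (C4) has the order that is necessary for selecting the genes (Wang et al., 2010). No lower bound is placed on the interactions.

Let $h_1,\dots,h_n$ be the leverages of $\mathbb X_{\mathcal A}$. Define
$$\xi_n=\frac1n\ \text{ for Gaussian errors},\qquad \xi_n=\frac1n+\sum_ih_i^{3/2}\ \text{ otherwise}.$$
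In the second case, $\xi_n\to0$ if $\max_ih_i=O(d/n)$ and $d^3=o(n)$.

**Theorem 1.** *Under (C1)–(C4), the law of $(\hat{\mathcal A},\check\theta,\theta^*)$ is within $C\xi_n$ in total variation of a law $P^*$ under which, almost surely,*
$$\hat{\mathcal A}=\mathcal A,\qquad \tfrac12\le\check\beta_j/\beta_j^0\le2\quad(j\in\mathcal A),\qquad V(\theta^0)\preceq\hat V\preceq(1+\delta)^5V(\theta^0),$$
*and*
$$\theta^*\mid\check\theta\ \sim\ N_d(\theta^0,\hat V).$$

All proofs are in the Appendix. The oracle least squares estimator is not close to $N(\theta^0,V(\theta^0))$ in this sense, even for Gaussian errors. To see this, take $q=1$, $\mathbb X_{\mathcal A}'\mathbb X_{\mathcal A}=nI$, $\beta_j^0=b\ge\sqrt v$ and $\gamma_{1j}^0=1$. At that estimator, $\sum_j(\beta_j\gamma_{1j}-b)$ has law $N(0,s_1v)$. Under $N(\theta^0,V(\theta^0))$, it has mean $-s_1v/b$ and variance at most $4s_1v$. The two laws separate when $s_1v/b^2\to\infty$, which for $b\asymp\tau$ means $s_1\gg\log(pn)$.

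The next result is a converse on a neighborhood that does not shrink with $n$.

**Theorem 2.** *Let the errors be Gaussian, and let (C2)–(C4) hold at $\theta^0$. For a small enough constant $c>0$, let $\mathcal N$ consist of the parameters $\theta$ with gene set $\mathcal A$ such that*
$$|\beta_j/\beta_j^0-1|\le c,\qquad\|\gamma_{\cdot j}-\gamma^0_{\cdot j}\|\le c\qquad(j\in\mathcal A).$$
*There is a randomized map, the same for all $\theta\in\mathcal N$, that sends $N_d(\theta,(1+\delta)^{-2}V(\theta^0))$ to within $C/n$ in total variation of the law of $Y$ under $\theta$.*

On $\mathcal N$, any procedure based on the data, even one that knows $\mathcal A$, can thus be reproduced from this normal observation. The covariance in Theorem 1 is sharp up to a power of $1+\delta$, for every bounded loss.

We now turn to the structure. Let $\mathcal G(R)$ contain the ratios that satisfy (C3) and $\sum_k\gamma_{k\cdot}'\bar J\gamma_{k\cdot}\le R^2$. Put $B=\operatorname{diag}(\beta_j^0:j\in\mathcal A)$. Let $\mu_1\le\dots\le\mu_{s_1}$ be the eigenvalues of $B^{-1}\bar JB^{-1}$, and $\nu_1\le\dots\le\nu_{s_1}$ those of $J_{\mathcal A,\mathcal A}$. Define
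$$r_\gamma=\min_{0\le D\le s_1}\Big\{qDv+\frac{R^2}{\mu_{D+1}}\Big\},\qquad r_\beta=\min_{0\le D\le s_1}\Big\{Dv+\frac{(\beta^0)'J\beta^0}{\nu_{D+1}}\Big\}.$$
Each fraction is zero for $D=s_1$ and infinite when its denominator vanishes.

**Theorem 3.** *Assume (C1)–(C4), and let $R>0$.*

*(a) If $\gamma^0\in\mathcal G(R)$, then for each $x\ge1$, with probability at least $1-Ce^{-x}-C\xi_n$,*
$$\sum_k\|B(\hat\gamma_{k\cdot}-\gamma^0_{k\cdot})\|^2\le C(r_\gamma+vx),\qquad\|\hat\Theta-\Theta^0\|^2\le C\{r_\beta+r_\gamma+v(q+x)\}.$$

*(b) For Gaussian errors, every estimator $\bar\gamma$, even one that knows $\alpha^0$, $\beta^0$ and $R$, satisfies*
$$\sup_{\gamma\in\mathcal G(R)}P_\gamma\Big\{\sum_k\|B(\bar\gamma_{k\cdot}-\gamma_{k\cdot})\|^2\ge c\,r_\gamma\Big\}\ge\frac18 .$$

Step 4 does not use $R$. For fixed $q$, taking $D=s_1$ gives the rate $s/n$ of WZM, and smaller $D$ can give much less. The first bound in (a) has no term for the $s_1$ unknown main effects, however irregular they are.

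For selection, define for $j\in\mathcal A$
$$m_j=\max\Big\{f_j:\ \frac{\|Bf\|^2}{v\log n}+\frac{f'\bar Jf}{R^2}\le1\Big\}\le\frac{\sqrt{v\log n}}{|\beta_j^0|}.$$

**Theorem 4.** *Assume (C1)–(C4), and let $R\in(0,\infty]$ be the bound used in Step 5.*

*(a) Let $\gamma^0\in\mathcal G(R)$. With probability at least $1-C\xi_n$, the selected genes are exactly $\mathcal A$, no zero interaction is selected, and every interaction with $|\gamma^0_{kj}|>Cm_j$ is selected.*

*(b) For Gaussian errors, each $j\in\mathcal A$ and each $k$, some $\gamma\in\mathcal G(R)$ has $\gamma_{kj}\ge cm_j/\sqrt{\log n}$ and cannot be tested against $\gamma=0$ with error probabilities summing to less than $1/2$. This holds even when $\alpha^0$ and $\beta^0$ are known.*

If all nonzero ratios exceed their thresholds, selection is exact. Setting the unselected ratios to zero then does not increase either error in Theorem 3(a). With $R=\infty$, it suffices that nonzero interactions exceed $C\sigma\sqrt{\log n/n}$. Once Theorem 1 is available, Theorems 3 and 4 follow from classical arguments for normal means (Donoho, Liu and MacGibbon, 1990; Donoho, 1994; Birgé and Massart, 2001).

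## 3 Examples

We evaluate the bounds for the two structures considered by WZM. Assume (C1)–(C4), $\xi_n\to0$, and $b\le|\beta_j^0|\le2b$ on $\mathcal A$, with arbitrary signs.

### 3.1 SNPs with an adjacency structure

Let $u'Ju$ be the sum of squared second differences, and let $\mathcal A$ be a run of consecutive SNPs. By linear extension, $f'\bar Jf$ is the same sum within the run.

Cut the run into $\lceil s_1/h\rceil$ blocks of length at most $h$. If $f$ vanishes at the first two points of every block, summing twice gives $\|f\|^2\le h^4f'\bar Jf$. By the Courant–Fischer theorem, $\mu_{D+1}\ge(4b^2h^4)^{-1}$ for $D=2\lceil s_1/h\rceil<s_1$. Optimizing over $h$ gives
$$r_\gamma\le C\{qv+(qs_1v)^{4/5}(bR)^{2/5}\}.$$

Let $q$ and $\sigma$ be fixed, and let the ratios be equally spaced samples of fixed $C^2$ curves on $[0,1]$, so that $R^2=O(s_1^{-3})$. For $b\asymp1$, as in WZM, the bound is $O\{(ns_1)^{1/5}/n\}$, which improves on $s_1/n$ when $s_1\gg n^{1/4}$. For $b\asymp\tau$, it is $O\{(s_1\log(pn))^{1/5}/n\}$.

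### 3.2 Gene expressions with a network structure

Let $J$ be the normalized Laplacian of a network with positive weights and constant degree on each component. Suppose that the component of gene $j$ contains $N$ relevant genes. Let $\varkappa$ satisfy $(u_j-u_l)^2\le\varkappa\,u'Ju$ for all $u$ and all such genes $l$.

Any $f$ in the definition of $m_j$ has $|f_l|\le\sqrt{v\log n/N}/b$ at one of these genes. Hence
$$m_j\le\frac\sigma b\sqrt{\frac{\log n}{nN}}+R\sqrt\varkappa .$$
When the first term dominates, interactions above $C\sigma\sqrt{\log n/(nN)}$ are selected. This is $o(\sigma n^{-1/2})$ if $N\gg\log n$.

If $G$ components contain relevant genes and $R^2\le qGv\mu_{G+1}$, then $\|\hat\Theta-\Theta^0\|^2=O_p\{\sigma^2(s_1+qG)/n\}$. The number of nonzero effects can be as large as $(q+1)s_1$.

## 4 Discussion

Under the stated conditions, main effects that are large enough to be selected cost only a constant factor in inference on the ratios. The decomposition used by WZM to enforce the hierarchy therefore has a statistical benefit as well: interactions can borrow strength from each other without being smooth themselves.

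The results concern a new estimator for their model, and make no claim about the minimizers of their criterion. The two sets of assumptions are not nested. We allow weaker signals and growing $q$. We also need (C2), a known variance, and, for non-Gaussian errors, small leverages. Step 5 needs a roughness bound in order to benefit from the structure. The constants have not been optimized, and finite-sample performance remains to be studied.

## Appendix

In the bounds involving $C\xi_n$ or $C/n$, we may assume that $n$ is large. We use one standard tail bound. Suppose that $W\in\mathbb R^m$ has variance proxy $\varsigma^2$, meaning $Ee^{u'W}\le e^{\varsigma^2\|u\|^2/2}$ for all $u$. A union bound over a $1/2$-net of the sphere gives, with an absolute constant,
$$P(\|W\|>C\varsigma\sqrt{m+x})\le e^{-x}.\tag{A1}$$

### Details for Step 3

**Lemma 1.** *There are absolute constants $c_0,\rho_0,C$ with the following property. Let $\rho\ge\max(\rho_0,\sqrt q)$ and $\vartheta=(\vartheta_0,\vartheta_+)\in\mathbb R^{1+q}$. Suppose that*
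$$|g|\le c_0\quad\text{and}\quad|g'|\,\|\vartheta_+\|\le c_0\qquad\text{on }\mathcal D=\{z\in\mathbb C:|z-\vartheta_0|\le4\rho\}.$$
*If $x\sim N(\vartheta,I)$ and $y\sim\mathcal K_g(\cdot\mid x)$, then the law of $y$ is within $Ce^{-\rho^2/4}$ in total variation of $N(g(\vartheta_0)\vartheta_+,I_q)$.*

*Proof.* Here $C$ is absolute and independent of $c_0$. Call $x$ good if $|x_0-\vartheta_0|\le\rho$ and $\|x_+-\vartheta_+\|\le2\rho$. By Gaussian concentration, this fails with probability at most $3e^{-\rho^2/2}$.

Fix a good $x$. For $z\in\mathcal D$, splitting $x_+$ into $\vartheta_+$ and $x_+-\vartheta_+$ gives
$$\|\{g(z)-g(\vartheta_0)\}x_+\|\le4c_0\rho+4c_0\rho\le\rho .\tag{A2}$$
Put $w=y-g(\vartheta_0)x_+$, and let $\varphi_q$ be the standard normal density. Expanding the exponent, and using the bound $8c_0\rho$ from (A2), $|g|\le c_0$ and $q\le\rho^2$, we obtain
$$\psi_{g(z)}(y\mid x_+)=\varphi_q(w)e^{\ell(z)},\qquad|\ell(z)|\le Cc_0(\rho^2+\|w\|^2).\tag{A3}$$
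The function $\ell$ is holomorphic on $\mathcal D$ and real on the real axis. By (A2), the ball that defines $\mathcal K_g$ contains $\{\|w\|\le3\rho\}$ and lies in $\{\|w\|\le5\rho\}$.

*Mass and tails.* The Gaussian integral gives $\int\psi_{g(z)}\,dy=1$. The $\varphi_q$-measure of $\{\|w\|>3\rho\}$ is at most $e^{-2\rho^2}$. So (A3), the chi-squared moment generating function and the Cauchy–Schwarz inequality give
$$\int|\psi_{g(z)}|\,dy\le e^{Cc_0\rho^2},\qquad\int_{\|w\|>3\rho}|\psi_{g(z)}|\,dy\le e^{Cc_0\rho^2-\rho^2}.\tag{A4}$$
Thus $k_g(\cdot\mid x)$ integrates to $1+O(e^{-\rho^2/2})$ and has absolute mass at most $e^{-\rho^2/2}$ outside the ball.

*Positivity.* Let $\|w\|\le5\rho$. Then $|\ell|\le Cc_0\rho^2$ on $\mathcal D$. The disc $|z-x_0|\le2\rho$ stays at distance at least $\rho$ from the boundary of $\mathcal D$. On this disc, Cauchy's estimates give $|\ell'|\le Cc_0\rho$ and $|\ell''|\le Cc_0$.

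Put $F(z)=(z-x_0)^2/2+\ell(z)$. Then $k_g(y\mid x)$ is a positive multiple of
$$I=\int_{-\rho}^\rho e^{F(x_0+\mathrm iu)}\,du .$$
By the intermediate value theorem, $F'$ has a real zero $x^*$ with $|x^*-x_0|\le Cc_0\rho$. On the same disc,
$$|F(z)-F(x^*)-(z-x^*)^2/2|\le Cc_0|z-x^*|^2 .$$
Apply Cauchy's theorem to the rectangle with corners $x_0\pm\mathrm i\rho$ and $x^*\pm\mathrm i\rho$. On its horizontal sides, $\operatorname{Re}F\le F(x^*)-\rho^2/4$. On the side through $x^*$,
$$|e^{F(x^*+\mathrm iu)-F(x^*)}-e^{-u^2/2}|\le Cc_0u^2e^{-u^2/4}.$$
Therefore
$$e^{-F(x^*)}I=\sqrt{2\pi}+O(c_0)+O(\rho e^{-\rho^2/4}).$$
Since $I$ is real, it is positive for small $c_0$ and large $\rho_0$. Together with the bounds on mass and tails, this shows that $\mathcal K_g(\cdot\mid x)$ and $k_g(\cdot\mid x)$ differ by at most $Ce^{-\rho^2/2}$ in $L^1$, for every good $x$.

*Averaging.* Fix a good $x_+$, and integrate $k_g$ over $|x_0-\vartheta_0|\le\rho$ against the $N(\vartheta_0,1)$ density. This integrates the holomorphic function $z\mapsto\psi_{g(z)}$ over a square centered at $\vartheta_0$, against a rotation-invariant Gaussian measure.

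By the mean value property, the inscribed disc contributes $(1-e^{-\rho^2/2})\psi_{g(\vartheta_0)}$. By (A4), the rest has $L^1$ norm at most $e^{Cc_0\rho^2-\rho^2/2}\le e^{-\rho^2/4}$.

Finally, $\psi_{g(\vartheta_0)}(\cdot\mid x_+)$ is the density of $N(g(\vartheta_0)x_+,\{1-g(\vartheta_0)^2\}I)$. Its average over $x_+\sim N(\vartheta_+,I)$ is exactly $N(g(\vartheta_0)\vartheta_+,I)$. Adding the errors proves the lemma. ∎

**Lemma 2.** *Let $u\sim N(a,\Lambda)$, where the eigenvalues of $\Lambda$ lie in $[v/K_1,K_1v]$. There is a constant $c_1=c_1(K_1,\delta)>0$ such that the following holds if*
$$\|a_j\|+\sqrt v\rho\le c_1|\check\beta_j|\qquad(j\in\mathcal A).$$
*The output of Steps 3.1–3.3 is within $C/n$ in total variation of $N(\bar a,(1+\delta)^2\Lambda)$, where $\bar a$ is $a$ with each $a_{j+}$ multiplied by $1+g_j(a_{j0})$. The same is true with $\tilde g_j$ in place of $g_j$.*

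*Proof.* We have $x\sim N(a/\kappa_1,I)$, independently of the fine copy. Also $\kappa_1\le C\sqrt v$ and $\kappa_1/\kappa_2\le C$, with $C$ depending only on $K_1$ and $\delta$.

Take $\vartheta=a_j/\kappa_1$ in Lemma 1. On $\mathcal D$, we have $|\kappa_1z|\le Cc_1|\check\beta_j|\le|\check\beta_j|/2$. Hence $|g_j(\kappa_1z)|\le Cc_1$ and $|g_j'(\kappa_1z)|\le4/|\check\beta_j|$, and likewise for $\tilde g_j$. It follows that $|g|$ and $|g'|\,\|\vartheta_+\|$ are at most $Cc_1\le c_0$.

The $y_j$ are independent of each other and of the fine copy. At a cost of $Cs_1e^{-\rho^2/4}\le C/n$, we may therefore take $\kappa_2y_j\sim N(g_j(a_{j0})a_{j+},\kappa_2^2I)$ for all $j$. The sum in Step 3.3 is then $N(\bar a,(1+\delta)\Lambda+\kappa_2^2P_+)$. Padding is possible because $\kappa_2^2I\preceq\delta\Lambda$. ∎

### Proof of Theorem 1

*Gene selection.* Let $\tilde\Theta$ be the least squares estimate on $\mathcal A$, extended by zero, with residual $e$. By (C1) and (C2), the vectors $\mathbb X_j'e/n$ and $\tilde\Theta_j-\Theta_j^0$ have variance proxy $Cv$. By (A1) and (C4), with probability at least $1-2/n$,
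$$\max_{j\notin\mathcal A}\|\mathbb X_j'e\|/n\le\lambda_1/2,\qquad\min_{j\in\mathcal A}\|\tilde\Theta_j\|\ge2r\lambda_1 .$$
Let $N_l=|T_l\triangle\mathcal A|$, so that $N_0=s_1$, and put $\Delta=\Theta^{(l)}-\tilde\Theta$. Since $\mathbb X_{\mathcal A}'e=0$, comparing the objective at $\Theta^{(l)}$ and at $\tilde\Theta$ gives
$$\frac{\|\mathbb X\Delta\|^2}{2n}+\frac{\lambda_1}2\sum_{j\notin\mathcal A}\|\Delta_j\|\le\lambda_1\sum_{j\in T_{l-1}\triangle\mathcal A}\|\Delta_j\|\le\lambda_1\sqrt{N_{l-1}}\,\|\Delta\| .$$
If $N_{l-1}\le s_1$, then (C2) applies and $\|\Delta\|\le2\lambda_1\sqrt{N_{l-1}}/\underline c$. Every $j\in T_l\triangle\mathcal A$ has $\|\Delta_j\|\ge r\lambda_1$. Hence $N_l\le N_{l-1}/4$, and $\hat{\mathcal A}=\mathcal A$ by induction. At a cost of $2/n$, we may analyze Steps 2 and 3 run on the fixed set $\mathcal A$.

*Non-Gaussian errors.* These steps use the data only through the padded $\tilde\Theta$. After centering and multiplying by $\Omega^{-1/2}$, this vector is
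$$\sum_iu_i\varepsilon_i/\sigma+\sqrt\delta\,W,\qquad\|u_i\|^2=h_i,$$
with an independent $W\sim N(0,I_d)$. For any Borel set $E$, the third derivative of $x\mapsto P(x+\sqrt\delta W\in E)$ in direction $u$ is at most $C\delta^{-3/2}\|u\|^3$ in absolute value.

Replace the $\varepsilon_i$ by $N(0,\sigma^2)$ variables one at a time, as in Lindeberg's argument. The first two moments agree, so by Taylor's theorem the probability of $E$ changes by at most $C\sum_ih_i^{3/2}$. We may thus take the errors to be Gaussian.

*The pilot.* The two copies in Step 2 are now independent. By (A1), with probability at least $1-1/n$, every gene block of the coarse copy is within $C\sqrt v\rho\le C\tau$ of $\Theta_j^0$. We also have
$$\check\beta_j(\check\gamma_{\cdot j}-\gamma^0_{\cdot j})=(\check\eta_{\cdot j}-\eta^0_{\cdot j})-(\check\beta_j-\beta_j^0)\gamma^0_{\cdot j}.$$
On that event, (C3) and (C4) give
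$$|\check\beta_j/\beta^0_j-1|+\|\check\gamma_{\cdot j}-\gamma^0_{\cdot j}\|\le C/C_2\qquad(j\in\mathcal A),\tag{A5}$$
where $C$ does not depend on $C_2$.

*Normality.* Condition on a pilot that satisfies (A5). Then $u\sim N(a(\Theta^0),\Lambda)$. Both $L$ and $L^{-1}$ have norm at most $M+2$, so the eigenvalues of $\Lambda$ lie in $[v/C,Cv]$. Moreover,
$$\|a_j(\Theta^0)\|+\sqrt v\rho\le(C/C_2)|\check\beta_j| .$$
For large $C_2$, Lemma 2 and (1) show that $t^*$ is within $C/n$ of $N(t(\theta^0),(1+\delta)^4L\Omega L')$. The map $t$ is affine with linear part $LH(\check\theta)$. Hence $\theta^*$ is within $C/n$ of $N(\theta^0,\hat V)$.

*The covariance.* The matrix $H(\theta^0)H(\check\theta)^{-1}$ is block diagonal. It is the identity on $\alpha$ and has gene blocks
$$\begin{pmatrix}1&0\\ \gamma^0_{\cdot j}-(\beta_j^0/\check\beta_j)\check\gamma_{\cdot j}&(\beta^0_j/\check\beta_j)I\end{pmatrix}.$$
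By (A5), it is within $C/C_2$ of the identity in operator norm. The condition number of $\Omega$ is at most $\bar c/\underline c$. For large $C_2$, it follows that
$$(1+\delta)^{-1}V(\theta^0)\preceq V(\check\theta)\preceq(1+\delta)V(\theta^0).$$
Define $P^*$ by setting $\hat{\mathcal A}=\mathcal A$, conditioning the pilot on (A5), and drawing $\theta^*$ from $N(\theta^0,\hat V)$. This law has all the stated properties. ∎

### Proof of Theorem 2

Define $a$, $t$ and $L$ with the fixed reference point $\check\theta=\theta^0$. Applying $t$ to the normal observation gives $N(t(\theta),\Lambda)$, where $\Lambda=(1+\delta)^{-2}L\Omega L'$ has eigenvalues in $[v/C,Cv]$. For $\theta\in\mathcal N$, small $c$ and large $C_2$,
$$\|t_j(\theta)\|+\sqrt v\rho\le(2c+3/C_2)|\beta_j^0|\le c_1|\beta^0_j| .$$
By Lemma 2 with $\tilde g_j$, and by (1), Steps 3.1–3.3 produce a vector within $C/n$ of $N(a(\Theta),L\Omega L')$.

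Apply $a^{-1}$ and multiply by $\mathbb X_{\mathcal A}$. Then add independent $N(0,\sigma^2(I-P))$ noise, where $P$ projects on the column space of $\mathbb X_{\mathcal A}$. The result is within $C/n$ of $N(\mathbb X_{\mathcal A}\Theta,\sigma^2I)$, and no step uses $\theta$. ∎

### Proof of Theorem 3

(a) By Theorem 1, we may work under $P^*$ and condition on the pilot. The vector $t^*-t(\theta^0)$ stacks $\alpha^*-\alpha^0$, $\beta^*-\beta^0$ and the vectors $\check B(\gamma^*_{k\cdot}-\gamma^0_{k\cdot})$. It is centered normal with covariance at most $\omega^2I$, and $\omega^2\le Cv$.

Stack the $z_k$ as $z=f+e$, where $f$ is the mean, and let $\Pi_D$ act on each exposure. Then $E\exp\{\|\Pi_De\|^2/(4\omega^2)\}\le2^{qD/2}$. By Markov's inequality and a geometric sum over $D$, with probability at least $1-7e^{-x}$,
$$\|\Pi_De\|^2\le\omega^2(2qD+4x)\quad\text{for all }D .$$
Let $\hat f=\Pi_{\hat D}z$ and $f_D=\Pi_Df$. The definition of $\hat D$ gives
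$$\|\hat f-f\|^2\le\|f_D-f\|^2+2e'(\hat f-f_D)+8\omega^2q(D-\hat D).$$
The middle term is at most $\frac14\|\hat f-f_D\|^2+4\|\Pi_{\max(D,\hat D)}e\|^2$. Rearranging,
$$\|\hat f-f\|^2\le3\|f_D-f\|^2+32\omega^2(qD+x).$$
Since $\check B^2\preceq4B^2$, the $(D+1)$th eigenvalue of $\check B^{-1}\bar J\check B^{-1}$ is at least $\mu_{D+1}/4$. Thus $\|f_D-f\|^2\le4R^2/\mu_{D+1}$. As $B^2\preceq4\check B^2$, the first bound follows.

The same argument gives $\|\hat\beta-\beta^0\|^2\le C(r_\beta+vx)$, because the intervals in Step 4 contain the $\beta_j^0$. By (A1), $\|\hat\alpha-\alpha^0\|^2\le Cv(q+x)$ with probability at least $1-e^{-x}$. Finally, $|\hat\beta_j|\le4|\beta^0_j|$ and
$$\hat\eta_{\cdot j}-\eta^0_{\cdot j}=\hat\beta_j(\hat\gamma_{\cdot j}-\gamma^0_{\cdot j})+(\hat\beta_j-\beta_j^0)\gamma^0_{\cdot j}.$$
With (C3), this proves the second bound.

(b) Fix $1\le D\le s_1$. Let $u_1,\dots,u_D$ be orthonormal eigenvectors of $B^{-1}\bar JB^{-1}$ for $\mu_1,\dots,\mu_D$. Draw $qD$ independent uniform signs $\pi_{ki}$, and put
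$$\gamma_{k\cdot}=\vartheta B^{-1}\sum_{i\le D}\pi_{ki}u_i,\qquad\vartheta^2=\min\Big\{\frac v{4\bar c},\ \frac{R^2}{qD\mu_D}\Big\}.$$
The total roughness is at most $R^2$. Each $\beta_j^0\gamma_{\cdot j}$ has variance proxy $\vartheta^2$. By (A1) and (C4), $\gamma\in\mathcal G(R)$ with probability at least $0.99$.

Two laws of $Y$ that differ in one sign have Kullback–Leibler divergence at most $2\bar c\vartheta^2/v\le1/2$. By Pinsker's inequality, any rule misses each sign with probability at least $1/4$. It therefore misses at least $qD/8$ signs with probability at least $1/7$.

Estimate $\pi_{ki}$ by the sign of $u_i'B\bar\gamma_{k\cdot}$. Each miss contributes at least $\vartheta^2$ to the loss. Since $1/7-0.01>1/8$, the claim holds with $\min(qDv,R^2/\mu_D)$ in place of $r_\gamma$.

Let $D^*$ be the largest $D$ with $qDv\le R^2/\mu_D$, or zero if there is none. The choice $D=D^*$ gives the lower bound $qD^*v$, and $D=D^*+1$ gives $R^2/\mu_{D^*+1}$. If a choice is out of range, the corresponding bound is zero. The larger of the two is at least $r_\gamma/2$. ∎

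### Proof of Theorem 4

(a) Work under $P^*$, given the pilot. We have
$$\Gamma\check B^2\gamma^*_{k\cdot}-\gamma^0_{k\cdot}=\Gamma\check B^2(\gamma^*_{k\cdot}-\gamma^0_{k\cdot})-\lambda_2\Gamma\bar J\gamma^0_{k\cdot}.$$
Coordinate $j$ of the first term is centered normal with variance at most $\omega^2(\Gamma\check B^2\Gamma)_{jj}\le\omega^2\Gamma_{jj}$. Since $qs_1\le n$, all these coordinates are at most $2\omega\sqrt{\Gamma_{jj}\log n}$ in absolute value, with probability at least $1-2/n$.

The second term vanishes if $R=\infty$. Otherwise, the Cauchy–Schwarz inequality and $\lambda_2\Gamma\bar J\Gamma\preceq\Gamma$ bound its $j$th coordinate by $R\sqrt{\lambda_2\Gamma_{jj}}=\omega\sqrt{\Gamma_{jj}\log n}$.

The total error is thus at most the threshold in Step 5. No zero ratio is selected, and every ratio above twice the threshold is selected. Finally, $\omega^2\le Cv$ and $\check B^2\succeq B^2/4$ give
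$$\omega^2\Gamma_{jj}\log n=\Big[\Big(\frac{\check B^2}{\omega^2\log n}+\frac{\bar J}{R^2}\Big)^{-1}\Big]_{jj}\le C\Big[\Big(\frac{B^2}{v\log n}+\frac{\bar J}{R^2}\Big)^{-1}\Big]_{jj}=Cm_j^2 .$$

(b) Let $f$ attain $m_j$. Set $\gamma_{k\cdot}=cf/\sqrt{\log n}$, and set the other ratios to zero. Then $\|B\gamma_{k\cdot}\|^2\le c^2v$, so $\gamma\in\mathcal G(R)$ for small $c$, by (C4). The Kullback–Leibler divergence from $\gamma=0$ is at most $\bar cc^2/2\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, which proves the claim. ∎
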